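# Exact Minimax Error Exponents for Dependence Tests Using Gini Distance Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature screening relies on tests that rarely miss a feature related to the label. Zhang, Dang, Nguyen, Wilkins, and Chen bounded the errors of such tests when the strength of a feature is its generalized Gini distance covariance. This paper determines how far those bounds can be improved by any test. For $K$ classes, covariance at least $\rho$, and a fixed significance level, the smallest worst-case Type II error from $n$ samples is
$$\left(\frac{1+\sqrt{(K-1)(K-1-K\rho)}}{K}\right)^{n+o(n)} .$$
The Gini test attains this exponent uniformly in the dimension and the kernel. For weak dependence and small error probabilities $e^{-A}$ (Type I) and $e^{-B}$ (Type II), the optimal sample size is asymptotic to $(\sqrt A+\sqrt B)^2/\rho$ if $A\ge B$, and to $2(A+B)/\rho$ if $A\le B$. A new test attains both branches. With equal errors, thresholding the Gini statistic loses a constant factor, and thresholding the distance covariance statistic loses a factor of order at least $1/\rho$. A sharp threshold for feature screening follows.

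## 1 Introduction

A classifier with many candidate inputs is usually trained after a screening step, in which each feature is tested for dependence on the label. The test is repeated thousands of times, and a discarded feature is not recovered later. Both error probabilities must therefore be very small, so their exponential rates of decay determine how much data is needed.

Zhang et al. [1] proposed screening with the generalized Gini distance covariance and gave distribution-free bounds on these rates. We study the best rates possible in their setting, beginning with the closest earlier results.

### 1.1 Related Work

#### 1.1.1 Dependence Measures and Worst-Case Rates

Székely et al. [2] introduced distance covariance. Lyons [3] extended it to metric spaces, and Sejdinovic et al. [4] related it to kernel embeddings. Li et al. [5] applied it to screening. Dang et al. [6] defined Gini distance covariance for a categorical label, and [1] carried it to reproducing kernel Hilbert spaces (RKHS).

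Gretton et al. [7] gave distribution-free thresholds for the closely related maximum mean discrepancy. Kim and Schrab [8] obtained minimax separation rates in kernel metrics, with logarithmic dependence on the error probabilities. Cribeiro-Ramallo et al. [9] proved minimax lower bounds for estimating kernel discrepancies. These minimax results hold up to constant factors. They suggest a sample size of order $(A+B)/\rho$, but they do not identify an error exponent.

#### 1.1.2 Error Exponents

Hoeffding [10] found optimal exponents for multinomial tests. Tomamichel and Hayashi [11] treated a given joint law on a finite alphabet against all product laws. The resulting information measure was also studied by Lapidoth and Pfister [12], who expressed its value at order $1/2$ through a singular value. Zhu et al. [13] showed that kernel two-sample tests attain the optimal Type II exponent at each fixed alternative.

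The alternative hypothesis of [1] is a noncompact nonparametric class with arbitrary class proportions. Pointwise exponents do not identify its hardest members, and they do not give a bound that is uniform over the class. To our knowledge, its exact minimax exponents have not been determined before.

### 1.2 An Overview of the Results

Theorem 4 of [1] bounds the probability of a deviation $\epsilon$ of the Gini statistic by $\exp(-n\epsilon^2/12.5)$. At a fixed level, this gives the Type II exponent $\rho^2/12.5$. For $\rho=2cn^{-t}$ with $t<1/2$, Corollary 6 of [1] bounds both errors by $\exp(-c^2n^{1-2t}/12.5)$. We establish the following.

- *The exact exponent at a fixed level.* We find it for every $K$ and $\rho$ (Theorem 4). A hardest alternative is one in which the feature determines the label and one class dominates.
- *The exact trade-off between the two errors.* We find it for weak dependence (Theorem 9). For $\rho=2cn^{-t}$ and every $t\in(0,1)$, the best common bound on the two errors is $\exp(-(\frac12+o(1))cn^{1-t})$. For two classes, we also find the best common exponent at every fixed $\rho$ (Theorem 10).
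- *A comparison through lower bounds.* At a fixed level, the Gini and distance covariance tests have the same worst-case exponent. With deterministic thresholds and weak dependence, their sample sizes have different orders, and neither is optimal (Theorem 11).

### 1.3 Outline of the Paper

Section 2 relates Gini distance covariance to information measures. Section 3 develops the tests and the lower bounds. Section 4 discusses computation and screening, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Gini Distance Covariance and Information Measures

### 2.1 Gini Distance Covariance in RKHS

Let $P$ be the law of $(X,Y)\in\mathbb R^q\times\{1,\dots,K\}$, where $K\ge2$. The class probabilities are $p_k\ge0$, the conditional laws of $X$ are $F_k$, and its marginal law is $F$. We write $Ff=\int f\,dF$.

Throughout, $\kappa$ is a continuous, nonnegative, positive definite kernel with $\kappa(x,x)=\frac12$ and $\kappa(x,x')\to0$ as $|x-x'|\to\infty$. The default kernel $\frac12e^{-|x-x'|^2/\sigma^2}$ of [1] qualifies for every $q$ and $\sigma$. The induced distance is $d=\sqrt{1-2\kappa}\le1$. The decay of $\kappa$ is used only in lower bounds, to supply points whose mutual distances are close to $1$.

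Let $\Delta$ and $\Delta_k$ be the mean distances between two independent draws from $F$ and from $F_k$, respectively. The generalized Gini distance covariance is
$$g(P)=\mathrm{gCov}_\kappa(X,Y)=\Delta-\sum_kp_k\Delta_k .$$

We use an explicit form of Schoenberg's embedding [14]. Write $\sqrt{1-y}=1-\sum_{j\ge1}c_jy^j$, where $c_j>0$ and $\sum_jc_j=1$. Let $\psi$ be a feature map of $2\kappa$ into a separable Hilbert space, and put
$$\phi(x)=\bigoplus_{j\ge1}\sqrt{c_j/2}\;\psi(x)^{\otimes j}.$$
Then $\|\phi(x)\|^2=\frac12$ and $\|\phi(x)-\phi(x')\|^2=d(x,x')$. With $\mu(G)=\int\phi\,dG$, $\mu_k=\mu(F_k)$, and $\mu=\mu(F)$, expanding squares gives
$$g(P)=\sum_{j,k}p_jp_k\|\mu_j-\mu_k\|^2=2\sum_kp_k\|\mu_k-\mu\|^2=\min_v\,2\sum_kp_k\|\mu_k-v\|^2. \tag{1}$$
By Lemma 1 of [1], the generalized distance covariance is $\mathrm{dCov}(P)=2\sum_kp_k^2\|\mu_k-\mu\|^2$.

A *witness* is a function $f=\langle h,\phi\rangle+h_0$ with $\|h\|\le1$ and $0\le f\le1$. If $f$ is a witness, so is $1-f$. For any laws $G,G'$ there is a witness with
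$$Gf-G'f=\|\mu(G)-\mu(G')\|. \tag{2}$$
Indeed, take the unit vector $h$ along $\mu(G)-\mu(G')$. The oscillation of $\langle h,\phi\rangle$ is at most $1$ because $d\le1$, so a suitable $h_0$ exists. In particular, the norm in (2) is at most $1$, and the Cauchy–Schwarz inequality yields
$$g(P)\le\sqrt{2K\,\mathrm{dCov}(P)}. \tag{3}$$

Several examples use two classes and two points $\xi_1,\xi_2$. Let $[p;u,v]$ be the law in which classes $1$ and $2$ have probabilities $1-p$ and $p$, and $X=\xi_1$ has conditional probabilities $u$ and $v$ in these classes. Then
$$g([p;u,v])=2p(1-p)(u-v)^2d(\xi_1,\xi_2). \tag{4}$$
We abbreviate $P_r=[\frac12;\frac{1+r}2,\frac{1-r}2]$.

### 2.2 Two Sharp Inequalities

Let $\mathrm{TV}$ denote total variation distance, $\mathrm{KL}$ relative entropy, and $\mathrm{kl}$ its Bernoulli version. For laws on a finite set, put $\mathrm{BC}(T,U)=\sum\sqrt{TU}$. We use the standard facts $\mathrm{TV}^2+\mathrm{BC}^2\le1$ and
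$$\mathrm{KL}(Q\|T)+\mathrm{KL}(Q\|U)\ge-2\log\mathrm{BC}(T,U), \tag{5}$$
with equality in (5) when $Q\propto\sqrt{TU}$. For $0<\rho<1-1/K$, define
$$\lambda_K(\rho)=\frac{1+\sqrt{(K-1)(K-1-K\rho)}}K,\qquad E_K(\rho)=-\log\lambda_K(\rho).$$
Thus $\lambda_K(\rho)$ is the larger root of $\lambda^2+(1-\lambda)^2/(K-1)=1-\rho$.

**Lemma 1.** *Let $T$ be a law on $\Omega\times\{1,\dots,K\}$, with $\Omega$ finite, class probabilities $p_k$, and conditional laws $T_k$. If $\sum_{j,k}p_jp_k\mathrm{TV}(T_j,T_k)^2\ge\rho$, then $\mathrm{BC}(T,U)^2\le\lambda_K(\rho)$ for every product law $U$.*

*Proof.* Let $\mathbf M$ be the matrix with entries $\sqrt{T(\omega,k)}$. As in [12], $\mathrm{BC}(T,U)$ is the bilinear form of $\mathbf M$ at two unit vectors. Its square is therefore at most the largest eigenvalue $\lambda$ of $\mathbf G=\mathbf M^{\mathsf T}\mathbf M$. This $K\times K$ matrix has trace $1$, so
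$$\lambda^2+\frac{(1-\lambda)^2}{K-1}\le\operatorname{tr}\mathbf G^2=\sum_{j,k}p_jp_k\mathrm{BC}(T_j,T_k)^2\le1-\rho .\qquad\square$$

The next lemma strengthens the Pinsker inequality for Rényi divergences [15] at orders up to $1/2$. That inequality has $2\gamma s(u-w)^2$ on the right side. The logarithm is what makes the bound sharp for rare classes.

**Lemma 2.** *Let $\gamma\in[\frac12,1)$ and $s=1-\gamma$. For all $u,w,z\in(0,1)$,*
$$s\,\mathrm{kl}(z\|w)+\gamma\,\mathrm{kl}(z\|u)\ge-\gamma\log\left(1-2s(u-w)^2\right).$$

Appendix A contains the proof.

## 3 Dependence Tests

Given $n$ iid samples $(x_i,y_i)$, we test
$$H_0:\ X\text{ and }Y\text{ are independent},\qquad H_1:\ g(P)\ge\rho .$$
Type I and Type II errors are suprema over $H_0$ and $H_1$. Let $\beta_n(\alpha,\rho)$ be the infimum of the Type II error over all tests, possibly randomized, with Type I error at most $\alpha$. For target errors $\alpha$ and $\beta$, write $A=\log(1/\alpha)$ and $B=\log(1/\beta)$.

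### 3.1 Estimation

Let $n_k$ be the class counts. Let $\hat P,\hat p_k,\hat F_k,\hat F,\hat\mu_k,\hat\mu$ be the empirical counterparts of the quantities above, and put $\hat g=g(\hat P)$. Empty classes are omitted from empirical sums.

The statistic of [1] is $\mathrm{gCov}^n_\kappa=\hat\Delta-\sum_k\hat p_k\hat\Delta_k$, where $\hat\Delta$ and $\hat\Delta_k$ average $d$ over pairs of distinct sample indices. When $n_k=1$, we set $\hat\Delta_k=\hat\Delta$. Then $\mathrm{gCov}^n_\kappa-\hat g=(\hat\Delta-\sum_k\hat\Delta_k)/n$. The unbiased statistic $\mathrm{dCov}^n_\kappa$ is a U-statistic of order four with a bounded kernel [16]. Hence, for every sample,
$$|\mathrm{gCov}^n_\kappa-\hat g|\le K/n,\qquad|\mathrm{dCov}^n_\kappa-\mathrm{dCov}(\hat P)|=O(1/n). \tag{6}$$

### 3.2 Tests at a Fixed Significance Level

Because of the square root in $d$, every tensor power of $\psi$ occurs in $\phi$. This lets the embedding control products of witnesses.

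**Lemma 3.** *For every integer $M\ge1$ and $\delta>0$ there is a constant $C(M,\delta)$ such that every product $\pi$ of $M$ witnesses and all laws $G,G'$ satisfy*
$$|G\pi-G'\pi|\le\delta+C(M,\delta)\,\|\mu(G)-\mu(G')\| .$$

Appendix B contains the proof.

**Theorem 4.** *Fix $K$, $\rho\in(0,1-1/K)$, and $\alpha\in(0,1)$.*

1. *For every $n$, $\ \beta_n(\alpha,\rho)\ge(1-\alpha)e^{-nE_K(\rho)}$.*
2. *Let $\tau_n\to0$. A test that accepts $H_0$ only when $\hat g\le\tau_n$ has Type II error at most $e^{-nE_K(\rho)+o(n)}$. The $o(n)$ term does not depend on $q$ or $\kappa$.*

*Proof.* For part 1, take $\lambda\in(1/K,\lambda_K(\rho))$. Let $p_1=\lambda$, and let the other classes share the remaining mass equally. Then $1-\sum_kp_k^2>\rho$. Put $X=\xi_Y$, with $\xi_1,\dots,\xi_K$ so far apart that $g(P)=\Delta\ge\rho$.

With probability $\lambda^n$, all samples equal $(\xi_1,1)$. The point mass at $(\xi_1,1)$ belongs to $H_0$, so the test accepts this sample with probability at least $1-\alpha$. Let $\lambda\uparrow\lambda_K(\rho)$.

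For part 2, fix $P$ in $H_1$. For each of the $M=\binom K2$ pairs $j<k$, choose a witness $f_{jk}$ satisfying (2) for $F_j,F_k$. Given $X=x$, draw $M$ independent bits with means $f_{jk}(x)$. The probability $\pi_\omega(x)$ of an outcome $\omega\in\{0,1\}^M$ is a product of $M$ witnesses. Define the laws
$$T(\omega,k)=p_kF_k\pi_\omega,\qquad\hat T(\omega,k)=\hat p_k\hat F_k\pi_\omega,\qquad U(\omega,k)=\hat p_k\hat F\pi_\omega .$$
The bit indexed by $(j,k)$ shows that $\mathrm{TV}(T_j,T_k)\ge\|\mu_j-\mu_k\|$. Since $U$ is a product law, (1) and Lemma 1 give $\mathrm{BC}(T,U)^2\le\lambda_K(\rho)$.

On acceptance, Lemma 3 and the bound $\sum_k\hat p_k\|\hat\mu_k-\hat\mu\|\le\sqrt{\hat g}$ give
$$\|\hat T-U\|_1\le\delta_n:=2^M\inf_{\delta>0}\left(\delta+C(M,\delta)\sqrt{\tau_n}\right),$$
and $\delta_n\to0$. As $\|\sqrt{\hat T}-\sqrt U\|_2^2\le\|\hat T-U\|_1$, it follows from (5) that
$$e^{-\mathrm{KL}(\hat T\|T)/2}\le\mathrm{BC}(\hat T,T)\le\sqrt{\lambda_K(\rho)}+\sqrt{\delta_n}.$$

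Now draw the bits for every sample, and let $\tilde T$ be the empirical law of the bits and labels. It has at most $(n+1)^{K2^M}$ possible values, and each value $Q$ has probability at most $e^{-n\mathrm{KL}(Q\|T)}$. Its conditional mean given the data is $\hat T$. Jensen's inequality therefore gives $\mathbb Ee^{n\mathrm{KL}(\hat T\|T)}\le(n+1)^{K2^M}$. By Markov's inequality, the acceptance probability is at most
$$(n+1)^{K2^M}\left(\sqrt{\lambda_K(\rho)}+\sqrt{\delta_n}\right)^{2n}.\qquad\square$$

**Corollary 5.** *Under the conditions of Theorem 4, $-\frac1n\log\beta_n(\alpha,\rho)\to E_K(\rho)$. Both $\mathrm{gCov}^n_\kappa$ and $\mathrm{dCov}^n_\kappa$ attain this exponent, either with their permutation critical values or with a threshold $cn^{-t}$, where $c>0$ and $0<t<1$.*

*Proof.* Both statistics have mean zero under a uniform permutation of the labels. By (6), both are at least $-O(1/n)$. Markov's inequality shows that their permutation critical values are $O(1/n)$, uniformly in the sample. It also shows that the threshold $cn^{-t}$ has level $\alpha$ for large $n$. By (3) and (6), part 2 of Theorem 4 applies to all four tests. $\square$

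### 3.3 Uniform Convergence Bounds

To make both errors small at the optimal rate, we use a different statistic. For $0<\epsilon<\frac12$, let $\mathcal W_\epsilon$ consist of the functions $\epsilon+(1-2\epsilon)f$, where $f$ is a witness. Define
$$\Lambda(G,G')=\sup_{f\in\mathcal W_\epsilon}\mathrm{kl}(Gf\|G'f),\qquad S=\inf_G\sum_kn_k\Lambda(\hat F_k,G),$$
where $G$ ranges over all laws on $\mathbb R^q$. Since $\Lambda$ is a Lipschitz function of the two embeddings, $S$ is measurable. Restricting relative entropy to a class of functions follows the idea of mismatched divergence [17].

The analysis uses the following distance from the sample to its true law:
$$R=n\,\mathrm{KL}(\hat p\|p)+\sum_kn_k\Lambda(\hat F_k,F_k).$$

**Lemma 6.** *For every $P$, $n$, and $x$, $\ \Pr[R\ge x]\le\exp\left(K\epsilon^{-3}-(1-\epsilon)x\right)$.*

Appendix C contains the proof. Next, for $A,B\ge0$, define
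$$\Phi(A,B)=\inf_{1/2\le\gamma<1}\left(\frac A\gamma+\frac B{1-\gamma}\right)=\begin{cases}(\sqrt A+\sqrt B)^2,&A\ge B,\\ 2(A+B),&A\le B.\end{cases}$$
This function is continuous, homogeneous of degree one, and strictly increasing in each argument.

**Theorem 7.** *Put $\rho_\epsilon=(1-2\epsilon)^2\rho$, $A_\epsilon=\frac{A+K\epsilon^{-3}}{1-\epsilon}$, and $B_\epsilon=\frac{B+K\epsilon^{-3}}{1-\epsilon}$. The test that rejects when $S>A_\epsilon$ has Type I error at most $\alpha$. Its Type II error is at most $\beta$ under either of the following conditions:*

1. *$n\rho_\epsilon\ge\Phi(A_\epsilon,B_\epsilon)$;*
2. *$K=2$, $\rho<\frac12$, and $nE_2(\rho_\epsilon)\ge A_\epsilon+B_\epsilon$.*

*Proof.* Under $H_0$, the choice $G=F$ gives $S\le R$, and Lemma 6 bounds the Type I error. Under $H_1$, we show that every sample satisfies
$$\Phi(S,R)\ge n\rho_\epsilon,\qquad\text{and, if }K=2,\qquad S+R\ge nE_2(\rho_\epsilon). \tag{7}$$
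Under either condition, acceptance then forces $R\ge B_\epsilon$. This event has probability at most $\beta$ by Lemma 6.

Fix $G$ and $\gamma\in[\frac12,1)$. Put $s=1-\gamma$ and $t_k=(1-2\epsilon)\|\mu_k-\mu(G)\|$. By (2), some $f_k\in\mathcal W_\epsilon$ has $F_kf_k-Gf_k=t_k$. Lemma 2 gives
$$s\Lambda(\hat F_k,G)+\gamma\Lambda(\hat F_k,F_k)\ge-\gamma\log(1-2st_k^2).$$
Using the log-sum inequality and then (1), we obtain
$$\begin{aligned}s\sum_kn_k\Lambda(\hat F_k,G)+\gamma R&\ge\gamma n\sum_k\hat p_k\log\frac{\hat p_k}{p_k(1-2st_k^2)}\\&\ge-\gamma n\log\Big(1-2s\sum_kp_kt_k^2\Big)\ \ge\ \gamma sn\rho_\epsilon .\end{aligned}$$
Divide by $\gamma s$ and take the infimum over $G$ and $\gamma$. This proves the first inequality in (7).

For $K=2$, choose one $f\in\mathcal W_\epsilon$ with $F_1f-F_2f=(1-2\epsilon)\|\mu_1-\mu_2\|$. Let $T$, $\hat T$, and $U$ be the laws of a bit and a label whose class probabilities and conditional bit means are $(p_k,F_kf)$, $(\hat p_k,\hat F_kf)$, and $(\hat p_k,Gf)$, respectively. Then $U$ is a product law. By (5), (1), and Lemma 1,
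$$\sum_kn_k\Lambda(\hat F_k,G)+R\ge n\,\mathrm{KL}(\hat T\|U)+n\,\mathrm{KL}(\hat T\|T)\ge nE_2(\rho_\epsilon).\qquad\square$$

### 3.4 Asymptotic Analysis

We now show that both conditions in Theorem 7 are sharp. The tool is the classical change of measure.

**Lemma 8.** *Let $Q\ll T$ be laws on a finite set, and let $V=\operatorname{Var}_Q\log(Q/T)$. If a decision based on $n$ samples has probability at least $\frac12$ under $Q$, then its probability under $T$ is at least $\frac14\exp\left(-n\mathrm{KL}(Q\|T)-2\sqrt{nV}\right)$.*

*Proof.* By Chebyshev's inequality, the log likelihood ratio exceeds $n\mathrm{KL}(Q\|T)+2\sqrt{nV}$ with $Q$-probability at most $\frac14$. Remove this event and change the measure. $\square$

One of the two decisions has probability at least $\frac12$ under $Q$. Hence, for $U$ in $H_0$ and $P$ in $H_1$, a test with errors at most $\alpha$ and $\beta$ satisfies at least one of
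$$\begin{aligned}A&\le n\mathrm{KL}(Q\|U)+2\sqrt{nV_U}+\log4,\\ B&\le n\mathrm{KL}(Q\|P)+2\sqrt{nV_P}+\log4,\end{aligned} \tag{8}$$
where $V_U$ and $V_P$ are the corresponding variances.

**Theorem 9.** *Let $\rho\to0$, let $\alpha,\beta\in(0,\frac14)$, and suppose $K/(A+B)\to0$. The least $n$ for which some test has errors at most $\alpha$ and $\beta$ is*
$$(1+o(1))\,\Phi(A,B)/\rho .$$

*Proof.* For sufficiency, apply Theorem 7 with $\epsilon=(K/(A+B))^{1/4}$. Then $K\epsilon^{-3}=\epsilon(A+B)$, so $\Phi(A_\epsilon,B_\epsilon)\sim\Phi(A,B)$.

For necessity, suppose that tests exist along a subsequence with $n\rho\le(1-\delta)\Phi(A,B)$, for a fixed $\delta>0$. Passing to a further subsequence, assume $(A,B)/\Phi(A,B)\to(a,b)$, where $\Phi(a,b)=1$. Choose points with $d(\xi_1,\xi_2)\to1$. We construct $U$, $P$, and $Q$ such that
$$\mathrm{KL}(Q\|U)=(a+o(1))\rho,\qquad\mathrm{KL}(Q\|P)=(b+o(1))\rho,\qquad V_U,V_P=O(\rho). \tag{9}$$

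*Case $a\ge b$: balanced classes.* Here $(a,b)=(\gamma^2,(1-\gamma)^2)$ for some $\gamma\in[\frac12,1]$. Choose $r$ with $g(P_r)=\rho$, so that $r^2/2\sim\rho$. Take $U=P_0$, $P=P_r$, and $Q=P_{\gamma r}$. A Taylor expansion gives the two divergences in (9). The log likelihood ratios are $O(r)$, which gives the variances.

*Case $a<b$: a rare class.* Here $a\in[0,\frac14)$ and $b=\frac12-a$. Choose $y\in[0,1)$ and $w\in[0,\frac12)$ with
$$a=\frac{y\log(1/y)}{4(1-y)},\qquad y=4w(1-w).$$
This is possible because the fraction is continuous, vanishes at $0$, and tends to $\frac14$ at $1$. Take
$$P=[p;w,1-w],\qquad U=[yp;w,w],\qquad Q=[yp;w,\tfrac12],$$
where $p\sim\rho/(2(1-y))$ is chosen by (4) to make $g(P)=\rho$. Then
$$\mathrm{KL}(Q\|U)=\tfrac{yp}2\log\tfrac1y,\qquad\mathrm{KL}(Q\|P)=\mathrm{kl}(yp\|p)+\tfrac{yp}2\log\tfrac1y\sim p\left(1-y-\tfrac y2\log\tfrac1y\right).$$
On the support of $Q$, the log likelihood ratios are $O(p)$ in class $1$ and bounded in class $2$. This proves (9).

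If $a>0$, the right side of the first inequality in (8) is at most $(1-\delta+o(1))A$. If $a=0$, then $Q=U$, and that right side equals $\log4<A$. So the first inequality eventually fails. The second fails in the same way, with $Q=P$ when $b=0$. This contradicts (8). $\square$

Since $\Phi(A,A)=4A$, taking $\rho=2cn^{-t}$ gives the common error bound announced in Section 1.2. For two classes, the branch $A\le B$ is exact without assuming weak dependence.

**Theorem 10.** *Let $K=2$, $0<\rho<\frac12$, and $0<a\le E_2(\rho)/2$. Then*
$$-\tfrac1n\log\beta_n(e^{-na},\rho)\to E_2(\rho)-a .$$
*In particular, the best common exponent of the two errors is $-\frac12\log\frac{1+\sqrt{1-2\rho}}2$.*

*Proof.* Condition 2 of Theorem 7 with $\epsilon=n^{-1/4}$ shows that the exponent is attained.

For the converse, fix $\rho'\in(\rho,\frac12)$ and $a'\in(0,a)$, and take $d(\xi_1,\xi_2)\ge\rho/\rho'$. For $\frac12\le p\le\lambda_2(\rho')$, let $P=[p;u,1-u]$, where $u\in(\frac12,1]$ solves $2p(1-p)(2u-1)^2=\rho'$. By (4), these laws belong to $H_1$.

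For these laws, both inequalities displayed in the proof of Lemma 1 are equalities at $\rho'$. The matrix $\mathbf M$ of $P$ therefore has the simple top singular value $\sqrt{\lambda_2(\rho')}$. Its nonnegative unit singular vectors vary continuously with $p$. Let $U$ be the product law obtained by squaring their entries, and let $Q\propto\sqrt{PU}$. By (5),
$$\mathrm{KL}(Q\|U)+\mathrm{KL}(Q\|P)=E_2(\rho').$$
The first term is continuous in $p$, including where an entry of $U$ vanishes, because $Q\le\sqrt{2U}$.

At $p=\lambda_2(\rho')$ we have $u=1$, and $Q=U$ is a point mass. The first term is then $0$. At $p=\frac12$, write $P=P_{\tanh2x}$. Then $U=P_0$, $Q=P_{\tanh x}$, and
$$\mathrm{KL}(Q\|U)-\mathrm{KL}(Q\|P)=2x\tanh x-\log\cosh2x\ge0 .$$
The inequality holds because the expression vanishes at $0$ and has derivative $2(1-z^2)\left(x-\frac z{1+z^2}\right)\ge0$, where $z=\tanh x$. The first term is thus at least $E_2(\rho')/2>a'$ at this endpoint.

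Some $p$ therefore gives $\mathrm{KL}(Q\|U)=a'$. With $A=na$, the first inequality in (8) fails for large $n$. Hence $B\le n(E_2(\rho')-a')+O(\sqrt n)$. Let $\rho'\downarrow\rho$ and $a'\uparrow a$. $\square$

### 3.5 Connections to Generalized Distance Covariance

In [1], the two threshold tests are compared through the constants $12.5$ and $512$ in their upper bounds. By Corollary 5, this gap does not reflect a difference in worst-case exponents at a fixed level. A difference does appear for weak dependence.

**Theorem 11.** *Fix $K$, and let $\rho\to0$ and $\alpha=\beta\to0$. Let $n_g$ be the least $n$ for which some deterministic $\tau$ gives the test $\mathrm{gCov}^n_\kappa\ge\tau$ both errors at most $\alpha$. Define $n_d$ in the same way for $\mathrm{dCov}^n_\kappa$, with the same hypotheses $H_0$ and $H_1$. Then*
$$(4.5-o(1))\frac A\rho\le n_g\le(6.1+o(1))\frac A\rho,\qquad n_d\ge\left(\tfrac12-o(1)\right)\frac A{\rho^2}.$$

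Appendix D contains the proof. For comparison, the optimum over all tests is $(4+o(1))A/\rho$.

## 4 An Algorithmic View

Attaining the fixed-level exponent requires no new algorithm, since the quadratic-time statistic of [1] already does so. The gain in the guarantee is large. The three-class example in Section 4 of [1] has covariance near $0.28$. At that value, $E_3(0.28)\approx0.173$, whereas $0.28^2/12.5\approx0.0063$.

Applying the test of Theorem 7 to one feature at a time is asymptotically optimal for screening, even among procedures that examine all features jointly. The threshold has the same form as that for Gaussian variable selection [18], but needs no model for the features.

**Corollary 12.** *Consider $N$ features with arbitrary dependence among them. At most $N_1\le N$ have Gini distance covariance at least $\rho$ with the label, and each of the others is independent of the label. Fix $K$ and $\delta\in(0,1)$, let $\rho\to0$ and $N_1\to\infty$, and put*
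$$n_0=\left(\sqrt{\log N}+\sqrt{\log N_1}\right)^2/\rho .$$
*Exact recovery of the dependent features, with worst-case probability tending to $1$, is possible if $n\ge(1+\delta)n_0$ and impossible if $n\le(1-\delta)n_0$.*

*Proof.* For sufficiency, use Theorem 9 with $\alpha=1/(N\log N)$ and $\beta=1/(N_1\log N)$, and take a union bound.

For necessity, let $Y$ be uniform on two classes. Mark each feature independently with probability $\eta=N_1/(2N)$. Given $Y$ and the marks, generate the features independently. Each marked feature has joint law $P_r$ with the label, where $g(P_r)=\rho$, and each other feature has joint law $P_0$. With probability tending to $1$, at most $N_1$ features are marked.

The indicators that a feature equals $\xi_Y$ are independent across features and independent of the labels. The Bayes rule for exact recovery therefore tests each feature separately. Its success probability is $(1-(1-\eta)\alpha'-\eta\beta')^N$, where $\alpha'$ and $\beta'$ are the errors of a test of $P_0$ against $P_r$. If this tends to $1$, then eventually $\alpha'\le1/N$ and $\beta'\le1/N_1$. The balanced case in the proof of Theorem 9 uses only this pair of laws, and it gives $n\ge(1-o(1))n_0$. $\square$

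## 5 Conclusions

We have determined the best worst-case Type II exponent at a fixed level for every value of the generalized Gini distance covariance and every number of classes. We have also determined the trade-off between the two errors for weak dependence. Balanced classes are hardest when the Type I requirement is the stricter one, and a rare class is hardest otherwise.

The results have the following limitations:

- At fixed $\rho$, the trade-off between two positive exponents is determined only for $K=2$, in the range of Theorem 10.
- The statistic $S$ establishes attainability. We give no efficient algorithm for it, and the lower-order terms in Theorem 7 are large.
- The exact constant of the thresholded Gini statistic, between $4.5$ and $6.1$, remains open. Theorem 11 does not cover data-dependent thresholds.

## Appendix A: Proof of Lemma 2

Write $\bar u=1-u$, and similarly for other variables. By the log-sum inequality, the left side is at least $-\log C$, where $C=u^\gamma w^s+\bar u^\gamma\bar w^s$. It suffices to prove $C^{1/\gamma}\le1-2st^2$, where $t=u-w$.

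Put $\theta=s/\gamma\in(0,1]$ and $v=\gamma u+sw$, so that $u=v+\theta\gamma t$ and $w=v-\gamma t$. Concavity of $x\mapsto x^\gamma$, with weights $v$ and $\bar v$, gives
$$C^{1/\gamma}\le u(w/v)^\theta+\bar u(\bar w/\bar v)^\theta=v\,\chi(\gamma t/v)+\bar v\,\chi(-\gamma t/\bar v),$$
where $\chi(x)=(1+\theta x)(1-x)^\theta$. We have $\chi(0)=1$ and $\chi'(x)=-\theta(1+\theta)x(1-x)^{\theta-1}$. Since $\theta(1+\theta)\gamma^2=s$, integration yields
$$1-C^{1/\gamma}\ge st^2\int_0^1y\left[\frac1{v^\theta(v-y\gamma t)^{1-\theta}}+\frac1{\bar v^\theta(\bar v+y\gamma t)^{1-\theta}}\right]dy .$$
The two denominators are positive. By the weighted arithmetic–geometric mean inequality, their sum is at most $1$. The bracket is therefore at least $4$, and the integral is at least $2$. $\square$

## Appendix B: Proof of Lemma 3

A witness has the form
$$f=h_0+\sum_{j\ge1}\sqrt{c_j/2}\,\langle h_j,\psi^{\otimes j}\rangle,\qquad\sum_{j\ge1}\|h_j\|^2\le1,\quad|h_0|\le2 .$$
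Since $\|\psi\|=1$, dropping the terms with $j>J$ changes $f$ uniformly by at most $e_J=(\sum_{j>J}c_j)^{1/2}$. Choose $J\ge1$ with $(1+e_J)^M-1\le\delta/2$. Truncating all $M$ factors then changes $G\pi-G'\pi$ by at most $\delta$.

The truncated product is a sum of $(J+1)^M$ terms $\langle v,\psi^{\otimes j}\rangle$, with $j\le MJ$ and $\|v\|\le2^M$. The constant term has the same mean under $G$ and $G'$. For $j\ge1$, the $j$th component of $\mu(G)-\mu(G')$ is $\sqrt{c_j/2}\int\psi^{\otimes j}\,d(G-G')$. Hence we may take
$$C(M,\delta)=(2J+2)^M\max_{1\le j\le MJ}\sqrt{2/c_j}.\qquad\square$$

## Appendix C: Proof of Lemma 6

*One class.* Let $\hat G$ be the empirical law of $m\ge1$ iid draws $x_i$ from $G$. We claim that
$$\mathbb E\exp\left((1-\epsilon)m\Lambda(\hat G,G)\right)\le\exp\left(\tfrac14\epsilon^{-3}\right). \tag{10}$$
The argument uses Gaussian perturbations in the manner of Catoni and Giulini [19].

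Let $W$ be a jointly measurable centered Gaussian process with covariance $\langle\phi(x),\phi(x')\rangle$, independent of the sample. Put $r^2=1/(m\epsilon^3)$ and
$$Z=\mathbb E_W\prod_{i=1}^m\frac{e^{rW(x_i)}}{Ge^{rW}} .$$
The denominator is positive and almost surely finite, and $\mathbb EZ=1$ by Fubini's theorem.

By the Cameron–Martin formula, shifting $W$ by $\langle v,\phi\rangle/r$ has relative entropy at most $\|v\|^2/(2r^2)$. Changing to the shifted law and applying Jensen's inequality gives, for every $v$,
$$\begin{aligned}\log Z&\ge m\langle v,\mu(\hat G)\rangle-m\,\mathbb E_W\log Ge^{rW+\langle v,\phi\rangle}-\frac{\|v\|^2}{2r^2}\\&\ge m\left[\langle v,\mu(\hat G)\rangle-\log Ge^{\langle v,\phi\rangle}\right]-\frac{mr^2}4-\frac{\|v\|^2}{2r^2}.\end{aligned}$$
The second line uses concavity of the logarithm and $\mathbb Ee^{rW(x)}=e^{r^2/4}$.

Take $f=\langle h,\phi\rangle+h_0\in\mathcal W_\epsilon$. Put $z=\hat Gf$, $w=Gf$, $\ell=\log\frac{z(1-w)}{w(1-z)}$, and $v=\ell h$. Because $0\le f\le1$, the bracket equals
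$$\ell z-\log Ge^{\ell f}\ge\ell z-\log(1-w+we^\ell)=\mathrm{kl}(z\|w).$$
Since $z,w\in[\epsilon,1-\epsilon]$, Pinsker's inequality gives
$$\|v\|^2\le\ell^2\le4(z-w)^2/\epsilon^2\le2\,\mathrm{kl}(z\|w)/\epsilon^2 .$$
Hence $\log Z\ge(1-\epsilon)m\,\mathrm{kl}(z\|w)-\frac14\epsilon^{-3}$ for all $f$ simultaneously. This proves (10).

*The labels.* With $\nu_k=n_k+\dots+n_K$, the chain rule gives
$$n\mathrm{KL}(\hat p\|p)=\sum_{k<K}\nu_k\,\mathrm{kl}\left(\frac{n_k}{\nu_k}\,\Big\|\,\frac{p_k}{p_k+\dots+p_K}\right),$$
where terms with $\nu_k=0$ vanish. This reduction to binomials is also used in [20]. Given $n_1,\dots,n_{k-1}$, the count $n_k$ is binomial. By the Chernoff bound, the $k$th term exceeds $x$ with conditional probability at most $2e^{-x}$. Its conditional exponential moment of order $1-\epsilon$ is thus at most $2/\epsilon\le\exp(\frac34\epsilon^{-3})$.

Given the labels, the class samples are independent, and (10) applies to each nonempty class. Combining the bounds gives $\mathbb Ee^{(1-\epsilon)R}\le e^{K\epsilon^{-3}}$. Markov's inequality completes the proof. $\square$

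## Appendix D: Proof of Theorem 11

*Upper bound.* Put $S'=(1-2\epsilon)^2n\hat g$. By (2) and Pinsker's inequality,
$$\Lambda(G,G')\ge2(1-2\epsilon)^2\|\mu(G)-\mu(G')\|^2 .$$
Under $H_0$, (1) therefore gives $S'\le R$. By (6) and Lemma 6, the threshold $\tau=(A_\epsilon(1-2\epsilon)^{-2}+K)/n$ has level $\alpha$. Acceptance implies $S'\le A_\epsilon+2K$.

Under $H_1$, let $s=0.4$, $\gamma=0.6$, and $t_k=(1-2\epsilon)\|\mu_k-\hat\mu\|\le1$. Apply, in order, the inequality $s\|v\|^2+\gamma\|v'\|^2\ge s\gamma\|v-v'\|^2$, the log-sum inequality, the bound $e^{-2st_k^2}\le1-(1-e^{-2s})t_k^2$, and (1):
$$\begin{aligned}sS'+\gamma R&\ge\gamma n\sum_k\hat p_k\left(\log\frac{\hat p_k}{p_k}+2st_k^2\right)\\&\ge-\gamma n\log\sum_kp_ke^{-2st_k^2}\ \ge\ \frac{\gamma(1-e^{-2s})}2\,n\rho_\epsilon .\end{aligned}$$
The last coefficient exceeds $0.165>1/6.1$. Suppose $n\rho\ge6.1A$, with $\epsilon$ a small constant and $A$ large. Acceptance then forces $R\ge A_\epsilon$, which has probability at most $\alpha$.

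*The thresholds cannot be small.* Consider either test, with both errors at most $\alpha$. Theorem 9 gives $n\rho\ge(4-o(1))A$, so $A/n\to0$. Let $d(\xi_1,\xi_2)\to1$, fix $\delta\in(0,1)$, and define $r$ by $r^2/2=(1-\delta)A/n$.

Since $nr^2\to\infty$, (4) and (6) show that, in probability under $P_r$,
$$n\,\mathrm{gCov}^n_\kappa/A\to1-\delta,\qquad n\,\mathrm{dCov}^n_\kappa/A\to(1-\delta)/2 .$$
Here we used $\mathrm{dCov}(\hat P)=2\hat p_1\hat p_2\hat g$ for two classes. If the test rejected with probability at least $\frac12$ under $P_r$, Lemma 8 would make its error under $P_0$ at least $e^{-(1-\delta+o(1))A}>\alpha$. As $\delta$ is arbitrary, the Gini threshold satisfies $n\tau\ge(1-o(1))A$, and the distance covariance threshold satisfies $n\tau\ge(\frac12-o(1))A$.

*A rare class is then missed.* Take $P=[p;1,0]$ with $g(P)=\rho$ and $p\sim\rho/2$. Here $\mathrm{gCov}^n_\kappa\le\hat\Delta\le2n_2/n$. Suppose $n\rho/A\to L\in[4,4.5]$ along a subsequence. There is an integer $j\sim A/2$ with $2j<n\tau$, and the Gini test accepts when $n_2=j$. Stirling's formula gives
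$$\Pr[n_2=j]\ge\frac{((n-j)p)^j}{j!}(1-p)^n=\exp\left(-\tfrac A2\left(L-1-\log L+o(1)\right)\right).$$
Since $L-1-\log L\le3.5-\log4.5<2$, this probability eventually exceeds $\alpha$. This proves the lower bound on $n_g$.

Under the same $P$, we have $\mathrm{dCov}^n_\kappa\le4(n_2/n)^2+O(1/n)$, and $n_2/(np)\to1$ in probability. If $n\rho^2\le(\frac12-\delta)A$ along a subsequence, the distance covariance test therefore accepts with probability tending to $1$. This proves the lower bound on $n_d$. $\square$

## References

[1] S. Zhang, X. Dang, D. Nguyen, D. Wilkins, and Y. Chen, "Estimating feature-label dependence using Gini distance statistics," arXiv:1906.02171, 2019.

[2] G. J. Székely, M. L. Rizzo, and N. K. Bakirov, "Measuring and testing dependence by correlation of distances," *Ann. Statist.*, vol. 35, 2007.

[3] R. Lyons, "Distance covariance in metric spaces," *Ann. Probab.*, vol. 41, 2013.

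[4] D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu, "Equivalence of distance-based and RKHS-based statistics in hypothesis testing," *Ann. Statist.*, vol. 41, 2013.

[5] R. Li, W. Zhong, and L. Zhu, "Feature screening via distance correlation learning," *J. Amer. Statist. Assoc.*, vol. 107, 2012.

[6] X. Dang, D. Nguyen, Y. Chen, and J. Zhang, "A new Gini correlation between quantitative and qualitative variables," arXiv:1809.09793, 2018.

[7] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, 2012.

[8] I. Kim and A. Schrab, "Differentially private permutation tests," arXiv:2310.19043, 2023.

[9] J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó, "Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD," arXiv:2607.24235, 2026.

[10] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

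[11] M. Tomamichel and M. Hayashi, "Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] A. Lapidoth and C. Pfister, "Two measures of dependence," *Entropy*, vol. 21, 2019.

[13] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," arXiv:1908.10037, 2019.

[14] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[15] G. L. Gilardoni, "On Pinsker's and Vajda's type inequalities for Csiszár's f-divergences," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] X. Huo and G. J. Székely, "Fast computing for distance covariance," *Technometrics*, vol. 58, 2016.

[17] J. Unnikrishnan, D. Huang, S. P. Meyn, A. Surana, and V. V. Veeravalli, "Universal and composite hypothesis testing via mismatched divergence," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

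[18] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, 2018.

[19] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv:1712.02747, 2017.

[20] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, vol. 66, 2020.
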